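# Limits of selecting answer sets by rule preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference order on the rules of a logic program selects some of its answer sets. Schaub and Wang proved that any single answer set can be made the only preferred one. We show how far this result extends, for finite propositional programs with static orders under D-, W- and B-preference. It fails already for two answer sets. There is a program with $8n+4$ rules and $2^n+2$ answer sets in which every order that keeps two particular answer sets D- or W-preferred keeps all of them. B-preference selects exactly this pair, but on another program it must keep exponentially many answer sets where the other two strategies keep only two. Under each strategy, deciding whether a given pair can be selected is $\Sigma_2^p$-complete. Prerequisite-free programs with $m$ rules behave differently. Keeping two answer sets forces at most $\lfloor m/2\rfloor+1$ preferred ones, and this is tight. Keeping three can force $2^{\Omega(m^{1/3})}$. Keeping any fixed number $k$ forces at most $2^{O(\sqrt m)}$, and no power of $m$ below $1/2$ works for all $k$.

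## 1 Introduction

Preferences are a standard means of removing unintended solutions from a logic program. The rules describe what is possible, and an order on the rules determines which possibilities are retained. In some applications, legal reasoning among them, the rules are given and only the order can be changed. It then matters which sets of solutions an order can retain.

Schaub and Wang (2003) treat three strategies for ordered logic programs in one framework: D-preference (Delgrande et al. 2003), W-preference (Wang et al. 2000) and B-preference (Brewka and Eiter 1999). Each selects among the standard answer sets. For a fixed order, every D-preferred answer set is W-preferred, and every W-preferred one is B-preferred. Schaub and Wang also prove that every answer set is the unique W-preferred answer set under a suitable order (their Theorem 6). We call this the *isolation theorem*. It leaves open what can be done when several answer sets are intended.

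We address this question by fixing a program and some of its answer sets. We look for an order that keeps these preferred and has as few preferred answer sets as possible. For programs with at most $m$ rules, the worst case of this minimum is as follows under each of the three strategies.

| Programs | Answer sets to keep | Preferred answer sets under the best order |
|---|---|---|
| arbitrary | $1$ | $1$ (isolation theorem) |
| arbitrary | $2$ | $2^{\Theta(m)}$ |
| prerequisite-free | $2$ | $\lfloor m/2\rfloor+1$ |
| prerequisite-free | $3$ | between $2^{\Omega(m^{1/3})}$ and $2^{O(\sqrt m)}$ |
| prerequisite-free | fixed $k$ | between $2^{\Omega(m^{1/2-\varepsilon_k})}$ and $2^{O(\sqrt m)}$, where $\varepsilon_k\to0$ |

We also show that the hierarchy of the strategies does not rank their power to select, and that recognizing the selectable pairs is $\Sigma_2^p$-complete.

Section 2 fixes notation. Section 3 deals with arbitrary programs and Section 4 with prerequisite-free ones. Sections 5 and 6 discuss related work and open questions, and Section 7 contains the proofs.

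## 2 Definitions and notation

A *program* $\Pi$ is a finite set of rules $r$ of the form
$$L_0\leftarrow L_1,\dots,L_s,\ \mathit{not}\ L_{s+1},\dots,\mathit{not}\ L_t,$$
where the $L_i$ are propositional literals. We write $\mathit{head}(r)=L_0$, $\mathit{body}^+(r)=\{L_1,\dots,L_s\}$ and $\mathit{body}^-(r)=\{L_{s+1},\dots,L_t\}$. A program is *prerequisite-free* if all positive bodies are empty. For a set $U$ of atoms, the *constraint* $\leftarrow U$ abbreviates $f\leftarrow U,\mathit{not}\ f$, where $f$ occurs only in constraints. None of our constructions uses classical negation.

Answer sets are defined as usual and are always taken to be consistent. The *generating rules* of an answer set $Z$ are
$$\Gamma_Z=\{r\in\Pi\mid \mathit{body}^+(r)\subseteq Z,\ \mathit{body}^-(r)\cap Z=\emptyset\}.$$
We use three standard facts. The set $Z$ consists of the heads of $\Gamma_Z$. The set $\Gamma_Z$ has a *grounded* enumeration, in which every positive body literal is the head of an earlier rule. No answer set properly contains another.

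An *order* is a strict partial order $<$ on $\Pi$, where $r<r'$ means that $r'$ has higher priority. An enumeration of rules *respects* $<$ if $r'$ precedes $r$ whenever $r<r'$.

Fix an answer set $Z$ and a set $H\subseteq Z$. A rule $r$ is *D-settled by $H$* if

- $\mathit{body}^+(r)\not\subseteq Z$, or
- $\mathit{body}^-(r)\cap H\neq\emptyset$, or
- $r\in\Gamma_Z$ and $\mathit{body}^+(r)\subseteq H$.

It is *W-settled* if it is D-settled or $\mathit{head}(r)\in H$. It is *B-settled* if it is D-settled or $\mathit{head}(r)\in Z$. Throughout, $P$ ranges over $\mathsf D,\mathsf W,\mathsf B$.

**Definition 1.** An answer set $Z$ is *$P$-preferred* under $<$ if $\Gamma_Z$ has an enumeration $r_1,\dots,r_t$ that respects $<$ and has the following property. For each $i$, the set $\{\mathit{head}(r_j)\mid j<i\}$ $P$-settles both $r_i$ and every $r'\notin\Gamma_Z$ with $r_i<r'$.

This restates the three notions of order preservation in Schaub and Wang (2003, Definitions 5, 8 and 15). Their Theorems 14, 16 and 19 show that these agree with the other characterizations of the strategies. Writing $\mathcal{AS}_P(\Pi,<)$ for the $P$-preferred answer sets and $\mathcal{AS}(\Pi)$ for all answer sets, we have their hierarchy
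$$\mathcal{AS}_{\mathsf D}(\Pi,<)\subseteq\mathcal{AS}_{\mathsf W}(\Pi,<)\subseteq\mathcal{AS}_{\mathsf B}(\Pi,<)\subseteq\mathcal{AS}(\Pi).\tag{1}$$
All four sets coincide when $<$ is empty.

## 3 Selecting two answer sets

The following quantity measures how closely an order can approximate a family of intended answer sets.

**Definition 2.** For $\mathcal X\subseteq\mathcal{AS}(\Pi)$, let
$$\mu_P(\Pi,\mathcal X)=\min\{\,|\mathcal{AS}_P(\Pi,<)|\ :\ <\text{ is an order with }\mathcal X\subseteq\mathcal{AS}_P(\Pi,<)\,\}.$$
We call $\mathcal X$ *$P$-selectable* if $\mu_P(\Pi,\mathcal X)=|\mathcal X|$.

The isolation theorem says that singletons are W-selectable. They are also D- and B-selectable, as we note after Lemma 7.2.

For illustration, consider $L$ independent choices:
$$\alpha_t:\ a_t\leftarrow\mathit{not}\ b_t\qquad\qquad\beta_t:\ b_t\leftarrow\mathit{not}\ a_t\qquad\qquad(1\le t\le L).\tag{2}$$
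Let $L=2$, and suppose that we want to keep $\{a_1,a_2\}$ and $\{b_1,b_2\}$. The order $\alpha_2<\alpha_1$, $\beta_1<\beta_2$ does so and excludes $\{b_1,a_2\}$. A symmetric order excludes $\{a_1,b_2\}$ instead. No order excludes both. For general $L$, ordering the $\alpha_t$ and the $\beta_t$ in opposite directions leaves $L+1$ of the $2^L$ answer sets.

**D- and W-preference.** We use prerequisites to prevent such opposite orderings. Let $\Pi_n$ consist of the following rules, for $1\le i\le n$:
$$
\begin{array}{llll}
r_x: & x\leftarrow \mathit{not}\ y & r_y: & y\leftarrow\mathit{not}\ x\\
r_u: & u\leftarrow q_1,\dots,q_n,\mathit{not}\ v\qquad & r_v: & v\leftarrow\mathit{not}\ u\\
& q_i\leftarrow x & & p_i\leftarrow\mathit{not}\ u\\
& p_1\leftarrow u & & q_1\leftarrow y,v,p_1,\dots,p_n\\
& p_{i+1}\leftarrow u,a_i\quad(i<n) & & q_{i+1}\leftarrow y,b_i\quad(i<n)\\
\alpha_i: & a_i\leftarrow p_i,\mathit{not}\ b_i & \beta_i: & b_i\leftarrow q_i,\mathit{not}\ a_i\\
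& \leftarrow u,b_i & & \leftarrow y,a_i
\end{array}\tag{3}
$$
Let $Q$ be the set of all $p_i$ and $q_i$. Two of the answer sets are
$$X=\{x,u,a_1,\dots,a_n\}\cup Q\qquad\text{and}\qquad Y=\{y,v,b_1,\dots,b_n\}\cup Q.$$
In $X$ the $a_i$ must be derived in increasing order, and in $Y$ the same holds for the $b_i$. All other answer sets contain $x$ and $v$. In them, the third row supplies $Q$, and each choice between $a_i$ and $b_i$ is free.

**Theorem 1.** For $n\geq1$, the program $\Pi_n$ has $8n+4$ rules and $2^n+2$ answer sets. Moreover:

1. For $P\in\{\mathsf D,\mathsf W\}$ and every order $<$, if $X,Y\in\mathcal{AS}_P(\Pi_n,<)$, then $\mathcal{AS}_P(\Pi_n,<)=\mathcal{AS}(\Pi_n)$.
2. $\{X,Y\}$ is B-selectable.

Under D- and W-preference, an order that keeps $X$ and $Y$ thus has the same effect as the empty order.

**B-preference.** The first part of Theorem 1 has no literal counterpart for B-preference.

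**Theorem 2.** For any three distinct answer sets $X,Y,Z$ of a program, there is an order under which $X$ and $Y$ are B-preferred and $Z$ is not.

The orders needed for different $Z$ cannot always be combined. Our example uses the fact that a total order may have several B-preferred answer sets.

Let $\Delta_L$ consist of (2) and the following rules, for $0\le w<t\le L$:
$$a'_t\leftarrow a_t\qquad b'_t\leftarrow b_t\qquad c_{0,0}\leftarrow\qquad c_{t,w}\leftarrow c_{t-1,w},a_t\qquad c_{t,w+1}\leftarrow c_{t-1,w},b_t.$$
The *weight* of an answer set is its number of atoms $b_t$. An answer set contains $c_{L,w}$ exactly when its weight is $w$.

Let $I\subseteq\{1,\dots,L-1\}$ have 60 elements. List them increasingly and cut the list into six runs of ten. Within each run, assign the ten *roles* $(i,\epsilon)\in\mathbb Z_5\times\{1,-1\}$ bijectively to the ten elements. A *pentagon for $I$* has fresh atoms $g_i,h_i$ and the rules
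$$\pi_i:\ h_i\leftarrow g_i,\mathit{not}\ h_{i-1},\mathit{not}\ h_{i+1}\qquad(i\in\mathbb Z_5).$$
For each $w\in I$ with role $(i,\epsilon)$, it also has the rules
$$g_i\leftarrow c_{L,w}\qquad g_{i+\epsilon}\leftarrow c_{L,w}\qquad g_{i-\epsilon}\leftarrow c_{L,w},h_{i+\epsilon}.$$
Let $\Pi'_n$ consist of $\Delta_{61}$ and $n$ pentagons for $\{1,\dots,60\}$. It has size $O(n)$. Let $X'$ and $Y'$ be its unique answer sets of weight $0$ and $61$.

**Theorem 3.** For $n\ge1$, we have:

1. $\mu_{\mathsf B}(\Pi'_n,\{X',Y'\})\ge2^{n/60}$.
2. $\{X',Y'\}$ is D-selectable and W-selectable.

**Relationships.** A program with $m$ rules has at most $2^m$ answer sets. Theorems 1 and 3 therefore give the following.

**Corollary 4.** For each $P$, the largest value of $\mu_P$ on pairs of answer sets of programs with at most $m$ rules is $2^{\Theta(m)}$. For $P\in\{\mathsf D,\mathsf W\}$, each of the ratios $\mu_P/\mu_{\mathsf B}$ and $\mu_{\mathsf B}/\mu_P$ can be $2^{\Omega(m)}$.

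So (1) does not carry over to the best order. The strategy that keeps the most answer sets under every fixed order may need to keep exponentially fewer than the others.

**Complexity.** For one answer set, the question of selectability always has a positive answer. For two, the constructions above give the following result.

**Theorem 5.** For each $P$, it is $\Sigma_2^p$-complete to decide, given a program and two of its answer sets $X$ and $Y$, whether $\{X,Y\}$ is $P$-selectable.

## 4 Prerequisite-free programs

Both exponential examples use prerequisites, and we now show that this is necessary. The upper bounds in this section give one order that serves all three strategies: the intended answer sets are D-preferred, and few answer sets are B-preferred. By (1), these bounds apply to every strategy between D- and B-preference.

**Two answer sets.** Here the independent choices in (2) are the worst case.

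**Theorem 6.** Let $X$ and $Y$ be answer sets of a prerequisite-free program $\Pi$ with $m$ rules. There is an order $<$ with $X,Y\in\mathcal{AS}_{\mathsf D}(\Pi,<)$ and
$$|\mathcal{AS}_{\mathsf B}(\Pi,<)|\le\min(|X\setminus Y|,|Y\setminus X|)+1\le\lfloor m/2\rfloor+1.$$
For program (2) and its answer sets $\{a_1,\dots,a_L\}$ and $\{b_1,\dots,b_L\}$, we have $\mu_P=L+1$ for each $P$.

**Three answer sets.** For three answer sets there is no polynomial bound. Consider $n$ independent choices among three alternatives, for $1\le i\le n$:
$$a_i\leftarrow\mathit{not}\ b_i,\mathit{not}\ c_i\qquad b_i\leftarrow\mathit{not}\ a_i,\mathit{not}\ c_i\qquad c_i\leftarrow\mathit{not}\ a_i,\mathit{not}\ b_i.\tag{4}$$

**Theorem 7.** Let $\Pi$ be program (4), and let $\mathcal X$ consist of $\{a_1,\dots,a_n\}$, $\{b_1,\dots,b_n\}$ and $\{c_1,\dots,c_n\}$. Then $\mu_P(\Pi,\mathcal X)\ge2^{n^{1/3}}$ for each $P$.

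**A general upper bound.** Growth of the form $2^{\Omega(m)}$ is nevertheless impossible for any fixed number of answer sets. Given answer sets $X_1,\dots,X_k$, define the *type* of a rule $r$ as $\{i\mid r\in\Gamma_{X_i}\}$. There are at most $2^k$ types, and at most $k+1$ if the $X_i$ are pairwise disjoint.

**Theorem 8.** Let $X_1,\dots,X_k$ be answer sets of a prerequisite-free program $\Pi$ with $m\geq 1$ rules. Suppose that at most $w$ types occur, where $w\ge2$. Then there is an order $<$ with $X_1,\dots,X_k\in\mathcal{AS}_{\mathsf D}(\Pi,<)$ and
$$|\mathcal{AS}_{\mathsf B}(\Pi,<)|\le\exp\bigl(2\sqrt{m\,w\ln w}\bigr).$$

**Optimality of the square root.** The power of $m$ in Theorem 8 cannot be lowered.

**Theorem 9.** Let $k\ge6$ and $n\ge2k^3$. There is a prerequisite-free program $\Pi$ with $2kn$ rules and a family $\mathcal X$ of $2k$ pairwise disjoint answer sets such that, for each $P$,
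$$\log_2\mu_P(\Pi,\mathcal X)\ge(n/6)^{\frac12-\frac1{k-3}}-2.$$

Let $F_P(k,m)$ be the largest value of $\mu_P(\Pi,\mathcal X)$ with $\Pi$ prerequisite-free, $|\Pi|\le m$ and $|\mathcal X|\le k$. Theorems 6 to 9 combine as follows.

**Corollary 10.** For each $P$, we have:

1. $F_P(2,m)=\lfloor m/2\rfloor+1$.
2. $2^{\Omega(m^{1/3})}\le F_P(k,m)\le2^{O(\sqrt m)}$ for every fixed $k\ge3$.
3. For every $\varepsilon>0$ there is a $k$ such that $F_P(k,m)\ge2^{m^{1/2-\varepsilon}}$ for all large $m$.

For logarithmically many pairwise disjoint answer sets, the exponents agree up to logarithmic factors. Taking $k=\lceil\log_2n\rceil+3$ in Theorem 9 gives $2^{\Omega(\sqrt{m/\log m})}$, while Theorem 8 gives $2^{O(\sqrt{m\log m\log\log m})}$.

## 5 Discussion and related work

The closest earlier result is the isolation theorem of Schaub and Wang (2003). We know of no earlier bounds for keeping two or more prescribed answer sets under these strategies.

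Finding priorities that produce a desired conclusion has been studied in other settings. Inoue and Sakama (1999) abduce priorities that make an observation a skeptical consequence. Governatori et al. (2012) revise the superiority relation of a defeasible theory and show that their problem is NP-complete. Our problem also requires several prescribed answer sets to remain preferred, and all our lower bounds come from this requirement.

The programs in Theorems 7 and 9 encode graphs. Their preferred answer sets are the greedy maximal independent sets of the linear extensions of the order. The same mechanism underlies completion-optimal database repairs (Staworko et al. 2012), for which Kimelfeld et al. (2017) study uniqueness under a given priority. Program (4) is the example of Cholewiński and Truszczyński (1999) of a normal program with the largest number of answer sets for its number of rules.

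Several ingredients of the proofs are known. Describing preferred answer sets by enumerations of all rules follows Brewka and Eiter (1999) and Delgrande et al. (2003). The uniqueness statement in Lemma 7.2(4) is due to Brewka and Eiter. Theorem 7 uses a result of Beame and Huynh-Ngoc (2008) on common subsequences of three permutations. The counting step for Theorem 9 follows the idea of Wood's (2008) lower bound on the queue-number of bounded-degree graphs. Random orderings also give the square-root upper bound for that parameter (Dujmović and Wood 2004). Theorem 8 needs a different analysis, since it counts answer sets and allows arbitrarily many conflicts between rules.

## 6 Conclusion

An order can always isolate one answer set. Under D- and W-preference, an order that keeps two may be unable to exclude any, and under B-preference it may have to keep exponentially many. Without prerequisites, the loss is linear for two answer sets. For each larger fixed number, the worst case is superpolynomial and at most $2^{O(\sqrt m)}$.

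Two questions remain open. We have not determined the growth of $\log F_P(k,m)$ for any single $k\ge3$; for $k=3$ it lies between $m^{1/3}$ and $m^{1/2}$. We also have not determined how far $\mu_{\mathsf D}$ and $\mu_{\mathsf W}$ can differ.

## 7 Proofs

From now on, enumerations list all of $\Pi$ unless stated otherwise. An enumeration is a *$P$-witness* for an answer set $Z$ if every rule is $P$-settled by the heads of the rules of $\Gamma_Z$ that precede it. Every D-witness is a W-witness, and every W-witness is a B-witness.

**Lemma 7.1.** An answer set $Z$ is $P$-preferred under $<$ iff some $P$-witness for $Z$ respects $<$.

*Proof.* Restricting such a witness to $\Gamma_Z$ gives an enumeration as in Definition 1, since a settled rule stays settled when $H$ grows.

Conversely, let $r_1,\dots,r_t$ be as in Definition 1. For $r\notin\Gamma_Z$, let $i(r)$ be the least $i$ with $r_i<r$, or $t+1$ if there is none. Insert $r$ just before $r_{i(r)}$, or at the end if $i(r)=t+1$. Arrange rules inserted at the same place so that they respect $<$.

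Let $r,r'\notin\Gamma_Z$. If $r_j<r$, then $j\ge i(r)$. By transitivity, $r<r_j$ implies $j<i(r)$, and $r<r'$ implies $i(r')\le i(r)$. So the result respects $<$.

An inserted rule with $i(r)\le t$ is settled by Definition 1. For the other inserted rules we have $H=Z$, which settles every rule. ∎

**Lemma 7.2.** Let $Z$ be an answer set.

1. An enumeration that begins with all of $\Gamma_Z$ is a B-witness for $Z$. If this initial part is grounded, it is a D-witness. It remains one if rules with $\mathit{body}^+(r)\not\subseteq Z$ are moved.
2. In a B-witness for $Z$, each rule $r$ with $\mathit{body}^+(r)\subseteq Z$ and $\mathit{head}(r)\notin Z$ is preceded by a rule of $\Gamma_Z$ whose head is in $\mathit{body}^-(r)$.
3. In a W-witness for $Z$, if $r$ is the only rule of $\Gamma_Z$ with its head, then each literal of $\mathit{body}^+(r)$ is the head of an earlier rule of $\Gamma_Z$.
4. If $\Pi$ is prerequisite-free, an enumeration is a B-witness for at most one answer set.

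*Proof.* Parts 1 to 3 follow directly from the definition of settled rules.

For part 4, suppose that one enumeration is a B-witness for $Z\ne Z'$. Take its first rule $r$ that is generating for one of them and whose head is missing from the other. Say $r\in\Gamma_Z$ and $\mathit{head}(r)\notin Z'$. By part 2, some earlier $r'\in\Gamma_{Z'}$ has its head in $\mathit{body}^-(r)$. This head is not in $Z$, contrary to the choice of $r$. ∎

These lemmas give the isolation theorem for all three strategies. Order $\Pi$ totally, with a grounded enumeration of $\Gamma_X$ on top. Then $X$ is D-preferred. For any other answer set $Z$, the first rule with its head outside $Z$ violates part 2.

We use two ways of combining enumerations $\sigma$ and $\tau$. A *merge* is built by repeatedly appending the first unused rule of $\sigma$ or the first unused rule of $\tau$. If $\sigma$ and $\tau$ respect $<$, so does every merge, because all rules above the appended rule have already been used. The second way is the following.

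**Lemma 7.3.** Let $\sigma$ and $\tau$ respect $<$. Let $\{\alpha_t,\beta_t\}$, for $1\le t\le L$, be disjoint pairs of rules such that $\alpha_t$ precedes $\beta_t$ in $\sigma$ and follows it in $\tau$. Then there are enumerations $\lambda_0,\dots,\lambda_L$ respecting $<$ such that:

1. in $\lambda_w$, the rule $\beta_t$ precedes $\alpha_t$ for exactly $w$ values of $t$;
2. any two rules change their relative position at most once along $\lambda_0,\dots,\lambda_L$.

*Proof.* Transform $\sigma$ into $\tau$ by repeatedly swapping two adjacent rules that $\tau$ lists the other way round. No pair is swapped twice. No pair on which $\sigma$ and $\tau$ agree is swapped, so all intermediate enumerations respect $<$. The count in part 1 rises from $0$ to $L$ in steps of at most one. Let $\lambda_w$ be the first enumeration at which it equals $w$. ∎

For Theorems 1 and 5 we generalize (3) by allowing several choices per level. Let $J_1,\dots,J_n$ be disjoint non-empty finite sets, called *levels*, with union $J$. For each $j\in J_i$, the last two rows of (3) become
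$$\alpha_j:\ a_j\leftarrow p_i,\mathit{not}\ b_j\qquad\beta_j:\ b_j\leftarrow q_i,\mathit{not}\ a_j\qquad\leftarrow u,b_j\qquad\leftarrow y,a_j.$$
In the fifth row, replace $a_i$ by all $a_j$ with $j\in J_i$, and likewise for $b_i$. Program (3) is the case $J_i=\{i\}$.

Every answer set of this program contains exactly one of $x,y$, and it cannot contain both $u$ and $v$. There are three cases.

- It contains $y$. Then $u$ would require $q_1$ and hence $v$. So $u$ is absent, and $v$ and all $p_i$ are present. The constraints exclude all $a_j$, and induction on the level gives $Y=\{y,v\}\cup Q\cup\{b_j\mid j\in J\}$.
- It contains $x$ and $u$. Then all $q_i$ are present and the constraints exclude all $b_j$. Induction on the level gives $X=\{x,u\}\cup Q\cup\{a_j\mid j\in J\}$.
- It contains $x$ but not $u$. Then it contains $v$ and $Q$. For some $S\subseteq J$, it equals $Z_S=\{x,v\}\cup Q\cup\{a_j\mid j\in S\}\cup\{b_j\mid j\notin S\}$.

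Each of these sets is the least model of its reduct, so they are exactly the answer sets.

**Lemma 7.4.** Add to this program any constraints whose bodies contain $x$ and $v$. Let $\sigma$ and $\tau$ be W-witnesses for $X$ and $Y$ that respect $<$, and let $Z_S$ be an answer set. Suppose that no level contains indices $s\notin S$ and $t\in S$ such that $\alpha_s$ precedes $\alpha_t$ in $\sigma$. Then $Z_S$ is D-preferred under $<$.

*Proof.* In each of $X$ and $Y$, every atom has exactly one generating rule. Lemma 7.2(2,3) therefore yields the following.

- In $\sigma$, the rule $r_x$ precedes $r_y$ and all rules $q_i\leftarrow x$. The latter precede $r_u$, which precedes every $\alpha_j$. Each $\alpha_j$ precedes $\beta_j$ and all $\alpha$-rules of later levels.
- In $\tau$, the rule $r_v$ precedes $r_u$. The rule $r_v$ and all rules $p_i\leftarrow\mathit{not}\ u$ precede every $\beta_j$. Each $\beta_j$ precedes $\alpha_j$ and all $\beta$-rules of later levels.

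We build a merge that is a D-witness for $Z_S$. Let $H$ be the set of heads of the generating rules of $Z_S$ used so far. Let $r$ and $r'$ be the first unused rules of $\sigma$ and $\tau$. It suffices to show that $H$ D-settles one of them, so suppose that it settles neither.

Constraints and rules with $u$ or $y$ in the positive body are always settled, since their positive bodies are not contained in $Z_S$. So are $r_x$, $r_v$ and $p_i\leftarrow\mathit{not}\ u$, which are generating and have no prerequisites.

Every remaining rule follows $r_x$ in $\sigma$. Since $r$ is one of them, $x\in H$. This settles $r_y$ and all rules $q_i\leftarrow x$. Hence both $r$ and $r'$ are among $r_u$ and the rules $\alpha_j,\beta_j$.

The position of $r$ in $\sigma$ now shows that $H$ contains all $q_i$. The position of $r'$ in $\tau$ shows that $v\in H$, which settles $r_u$. So $r$ and $r'$ are among the $\alpha_j,\beta_j$, and the position of $r'$ shows that $H$ contains all $p_i$.

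Thus, in each pair $\{\alpha_j,\beta_j\}$, the generating rule is settled, and the other is settled once the generating rule has been used. Since $\alpha_j$ precedes $\beta_j$ in $\sigma$, we must have $r=\alpha_s$ with $s\notin S$ and $\beta_s$ unused. Likewise, $r'=\beta_t$ with $t\in S$ and $\alpha_t$ unused.

So $\alpha_s$ precedes $\alpha_t$ in $\sigma$, and $\beta_t$ precedes $\beta_s$ in $\tau$. This puts $s$ and $t$ in the same level, contrary to the hypothesis. ∎

**Proof of Theorem 1.** The answer sets were determined above. If $X$ and $Y$ are D- or W-preferred, they have W-witnesses respecting the order. Since all levels are singletons, Lemma 7.4 makes every $Z_S$ D-preferred and hence W-preferred. This proves part 1.

For part 2, take the order given by $r_x<r_u$ and $r_v<r_y$. For $X$, list $\Gamma_X$ starting with $r_u$, then $r_y$, then the other rules. For $Y$, list $\Gamma_Y$ starting with $r_y$, then $r_u$, then the other rules. These are B-witnesses that respect the order.

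In a B-witness for $Z_S$, the rule $r_x$ precedes $r_y$ and $r_v$ precedes $r_u$, by Lemma 7.2(2). The order requires $r_y$ to precede $r_v$ and $r_u$ to precede $r_x$. These four requirements form a cycle, so no $Z_S$ is B-preferred. ∎

**Proof of Theorem 2.** Let $r$ be the first rule with its head outside $Z$ in a grounded enumeration of $\Gamma_X$. Then $\mathit{body}^+(r)\subseteq Z$. Choose $r'\in\Gamma_Y$ in the same way. Put $g<r$ for all $g\in\Gamma_Z\setminus\Gamma_Y$, and $g<r'$ for all $g\in\Gamma_Z\setminus\Gamma_X$. This is an order because $r,r'\notin\Gamma_Z$.

List $\Gamma_X$ starting with $r$, then $r'$ if it is still unused, then the other rules. This is a B-witness for $X$ that respects the order. The case of $Y$ is symmetric.

Suppose that a B-witness for $Z$ respects the order. Some $g\in\Gamma_Z$ with its head in $\mathit{body}^-(r)$ precedes $r$. Since $r\in\Gamma_X$, we have $g\notin\Gamma_X$. So $r'$ precedes $g$, and hence precedes $r$. By symmetry, $r$ precedes $r'$, a contradiction. ∎

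Now consider $\Delta_L$ together with any number of pentagons. In an answer set of weight $w\notin I$, a pentagon for $I$ is *inactive* and contributes no atoms. If $w\in I$ has role $(i,\epsilon)$, the pentagon is in one of two states:
$$\text{first: }\{g_i,g_{i+\epsilon},h_i\},\qquad\text{second: }\{g_i,g_{i+\epsilon},g_{i-\epsilon},h_{i+\epsilon},h_{i-\epsilon}\}.$$
The answer sets correspond to the choices in (2) together with a state for each active pentagon.

Say that an enumeration *allows* the first state if $\pi_i$ precedes $\pi_{i+\epsilon}$. It allows the second state if $\pi_{i+\epsilon}$ or $\pi_{i-\epsilon}$ precedes $\pi_i$. At least one state is always allowed. Both are allowed if $\pi_{i-\epsilon},\pi_i,\pi_{i+\epsilon}$ appear in this order.

A rule can fail to be B-settled only if its positive body is contained in $Z$ and its head is not in $Z$. The only such rule of a pentagon is $\pi_{i+\epsilon}$ in the first state and $\pi_i$ in the second. We obtain:

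$(*)$ An enumeration is a B-witness for $Z$ iff $Z$ contains the head of the earlier rule in each pair $\{\alpha_t,\beta_t\}$, and the state of every active pentagon is allowed.

If the answer sets of weight $0$ and $L$ are both B-preferred, their witnesses satisfy the hypothesis of Lemma 7.3. Fix the resulting $\lambda_0,\dots,\lambda_L$. A pentagon for $I$ is *free at $w$* if $w\in I$ and $\lambda_w$ allows both of its states at weight $w$.

**Lemma 7.5.** Every pentagon for $I$ is free at some $w\in I$.

*Proof.* Each of the five pairs $\{\pi_i,\pi_{i+1}\}$ changes its relative position at most once. So all five positions are constant throughout one of the six runs of $I$.

Suppose that, in this run, every $\pi_i$ precedes both its neighbours or follows both. Then these two kinds of rules alternate around a cycle of length five, which is impossible. So some $\pi_{i-\epsilon},\pi_i,\pi_{i+\epsilon}$ appear in this order. The pentagon is free at the element of the run with role $(i,\epsilon)$. ∎

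**Proof of Theorem 3.** Let $X'$ and $Y'$ be B-preferred. By Lemma 7.5, at least $n/60$ pentagons are free at one common $w$. By $(*)$, the enumeration $\lambda_w$ is a B-witness for at least $2^{n/60}$ answer sets. This proves part 1.

For part 2, put $\beta_t<(a'_s\leftarrow a_s)$ and $\alpha_s<(b'_t\leftarrow b_t)$ for all $s,t$. List the rules $b'_t\leftarrow b_t$, then $\Gamma_{X'}$ in a grounded order, then the other rules. This is a D-witness for $X'$ that respects the order. The case of $Y'$ is symmetric.

Any other answer set contains some $a_s$ and some $b_t$. Suppose that it has a W-witness respecting the order. By Lemma 7.2(3) and the order, each member of
$$\alpha_s,\quad(a'_s\leftarrow a_s),\quad\beta_t,\quad(b'_t\leftarrow b_t),\quad\alpha_s$$
precedes the next, which is impossible. ∎

**Proof of Theorem 5.** For membership, guess an order and witnesses for $X$ and $Y$ that respect it. Then check, universally over sets and enumerations, that no third answer set has a witness respecting it.

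For hardness, let $\psi$ be a CNF formula over variables $1,\dots,n$, and let $E\subseteq\{1,\dots,n\}$. Call an assignment to $E$ *blocking* if it has no extension to a model of $\psi$. Deciding whether a blocking assignment exists is $\Sigma_2^p$-complete (Stockmeyer 1976). We construct pairs that are selectable iff one exists.

*D- and W-preference.* Take the levels $J_i=\{i,\bar\imath\}$ for $i\in E$ and $J_i=\{i\}$ otherwise. For $i\in E$, add the constraints
$$\leftarrow x,v,a_i,a_{\bar\imath}\qquad\text{and}\qquad\leftarrow x,v,b_i,b_{\bar\imath}.$$
For each clause, add a constraint whose body consists of $x$, $v$, the atoms $b_i$ for its positive literals, and the atoms $a_i$ for its negative literals.

The remaining sets $Z_S$ correspond to the models of $\psi$. Variable $i$ is true iff $i\in S$, and $S$ contains exactly one index of each two-element level.

Suppose that no assignment is blocking, and that $X,Y$ are preferred with witnesses $\sigma,\tau$. In each two-element level, choose the index whose $\alpha$-rule comes first in $\sigma$. This defines an assignment to $E$, which extends to a model. By Lemma 7.4, the corresponding $Z_S$ is a third preferred answer set.

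Conversely, fix a blocking assignment. For $i\in E$, let $s_i\in J_i$ be the index that encodes its value, and let $t_i$ be the other index. Put $\alpha_{t_i}<\alpha_{s_i}$ and $\beta_{s_i}<\beta_{t_i}$. Grounded enumerations of $\Gamma_X$ and $\Gamma_Y$ can list the choices within a level in either order. So $X$ and $Y$ are D-preferred by Lemma 7.2(1).

Every remaining $Z_S$ has $t_i\in S$ and $s_i\notin S$ for some $i$. In a witness for it that respects the order, each member of $\alpha_{t_i},\beta_{t_i},\beta_{s_i},\alpha_{s_i},\alpha_{t_i}$ would precede the next. So no $Z_S$ is preferred.

*B-preference.* Start with $\Delta_L$ for $L=59n+2$, and add $d\leftarrow c_{L,w}$ for $0<w<L$. Atoms $T_j$ and $F_j$ will represent the value of variable $j$.

- For $j\in E$, add $T_j\leftarrow d,\mathit{not}\ F_j$ and $F_j\leftarrow d,\mathit{not}\ T_j$.
- For $j\notin E$, add one pentagon for every 60-element set $I\subseteq\{1,\dots,L-1\}$. Add acyclic, negation-free rules that derive $T_j$ if an odd number of these pentagons are in the first state, and $F_j$ otherwise. A running parity counter does this, since inactivity and the two states are detected by the positive bodies $\{c_{L,w}\}$ for $w\notin I$, and $\{c_{L,w},h_i\}$ and $\{c_{L,w},h_{i+\epsilon}\}$ for $w\in I$ with role $(i,\epsilon)$.
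- For each clause, add a constraint whose body consists of $d$ and the atoms that falsify its literals.

The program has polynomial size. Let $X$ and $Y$ be its unique answer sets of weight $0$ and $L$. Every other answer set contains $d$ and encodes a model of $\psi$.

Constraints and negation-free rules are always B-settled. Hence $(*)$ remains valid with one additional condition: if $d\in Z$, then for each $j\in E$ the set $Z$ contains the head of the earlier of the two rules for $j$.

Given a blocking assignment, place the rule for the assigned value of each $j\in E$ above the other rule for $j$. Then $X$ and $Y$ are the only B-preferred answer sets.

Now suppose that no assignment is blocking, and that $X$ and $Y$ are B-preferred. For $j\notin E$, there are at most 59 weights in $\{1,\dots,L-1\}$ at which no pentagon of $j$ is free. Otherwise, 60 such weights would form a set $I$ contradicting Lemma 7.5.

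As $L-1>59n$, there is a weight $w$ with $0<w<L$ at which every $j\notin E$ has a free pentagon. The enumeration $\lambda_w$ determines an assignment to $E$. Extend it to a model of $\psi$. Give every active pentagon an allowed state, using one free pentagon for each $j\notin E$ to obtain the required parity. The result is a third answer set with B-witness $\lambda_w$. ∎

**Proof of Theorem 6.** Form $U$ by choosing, for each literal of $X\setminus Y$, one rule of $\Gamma_X$ with that head. Form $V\subseteq\Gamma_Y$ in the same way for $Y\setminus X$. These sets are disjoint. On $U\cup V$, draw an arc from $r$ to $r'$ if $\mathit{head}(r)\in\mathit{body}^-(r')$.

Every arc joins $U$ and $V$. Every rule also has an incoming arc. Indeed, a rule of $U$ is not in $\Gamma_Y$, so its negative body meets $Y\setminus X$; the case of $V$ is symmetric.

Consider the strongly connected components that no arc enters from outside. Each contains a cycle. Choose a shortest cycle in each, call these $C_1,\dots,C_c$, and let $C$ be their union. Then $c\le\min(|U|,|V|)$, and every rule of $U\cup V$ is reachable from $C$. Shortest cycles have no chords, and no arc joins two of these components. So the only arc from $C$ to a rule of $C$ comes from its predecessor on its cycle.

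Define the *tail* by listing the rules outside $C$ in three groups: the rest of $U\cup V$ by increasing distance from $C$, then the rest of $\Gamma_X\cup\Gamma_Y$, then all other rules. Let $<$ order the tail totally in this way, highest first, and place all of $C$ above it. For $i<j$, also place $U\cap C_i$ above $U\cap C_j$, and $V\cap C_j$ above $V\cap C_i$.

*Both $X$ and $Y$ are D-preferred.* List $U\cap C$, then $V\cap C$, then the tail, respecting $<$ within each part. We check that this is a D-witness for $X$.

- Rules of $\Gamma_X$ are always settled.
- Each rule of $V$ has an arc from an earlier rule of $U$.
- Each other rule of $\Gamma_Y\setminus\Gamma_X$ comes after $U$, and its negative body meets $X\setminus Y$.
- All remaining rules come after $\Gamma_X$.

The case of $Y$ is symmetric.

*At most $c+1$ answer sets are B-preferred.* Let $\lambda$ be a B-witness for $Z$ that respects $<$. It begins with $C$. By Lemma 7.2(2), each $r\in C$ has its head in $Z$, or its cycle predecessor belongs to $\Gamma_Z$ and precedes it in $\lambda$.

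Say that $C_i$ has side $U$ or $V$ according to which of these contains its first rule in $\lambda$. That rule has its head in $Z$. Its successor on the cycle is therefore not in $\Gamma_Z$, so the next rule again has its head in $Z$. Continuing around the cycle, all rules on the side of $C_i$ have their heads in $Z$.

Suppose that $i<j$, that $C_i$ has side $V$, and that $C_j$ has side $U$. The first rule of $C_i$ comes after $V\cap C_j$, and hence after the first rule of $C_j$. The first rule of $C_j$ comes after $U\cap C_i$, and hence after the first rule of $C_i$. This is impossible. So there is an $e\in\{0,\dots,c\}$ such that exactly $C_1,\dots,C_e$ have side $U$.

Define an enumeration depending only on $e$. It lists the rules of $U\cap C_i$ for $i\le e$ and of $V\cap C_i$ for $i>e$, then the rest of $C$, then the tail. This is a B-witness for $Z$. Rules in the first group have their heads in $Z$. Rules in the second group follow their cycle predecessors. Rules in the tail have the same earlier rules as in $\lambda$. By Lemma 7.2(4), the number $e$ determines $Z$, which proves the upper bound.

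For program (2), apply Lemma 7.3 to witnesses for the two given answer sets. Each $\lambda_w$ is a D-witness for an answer set with exactly $w$ atoms $b_t$. Hence $\mu_P\ge L+1$, and the upper bound gives equality. ∎

For a graph $G$, let $\Pi_G$ have one rule for each vertex $z$. Its head is $z$, its positive body is empty, and its negative body is the set of neighbours of $z$. We identify vertices with their rules. The answer sets are the maximal independent sets of $G$.

The *greedy set* of an enumeration is obtained by scanning it and accepting each vertex that has no accepted neighbour. The enumeration is a D-witness for its greedy set, and by Lemma 7.2(4) it is a B-witness for no other set. So, for each $P$, the $P$-preferred answer sets are the greedy sets of the enumerations that respect the order.

**Lemma 7.6.** Let $T_1,\dots,T_s$ be disjoint non-empty sets of rules. Let $u_t$ be the first member of $T_t$ in $\sigma$, and $v_t$ its first member in $\tau$. Suppose that $u_1,\dots,u_s$ appear in this order in $\sigma$, and $v_1,\dots,v_s$ in this order in $\tau$. Then, for every choice of $z_t\in\{u_t,v_t\}$, some merge has $z_t$ as its first member of $T_t$ for all $t$. If the first rules of $\sigma$ and $\tau$ are distinct and lie in no $T_t$, the merge can begin with these two rules.

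*Proof.* In the latter case, first append those two rules. Then, for $t=1,\dots,s$, append the unused rules that precede $u_t$ in $\sigma$, then the unused rules that precede $v_t$ in $\tau$, and then $z_t$. Finish along $\sigma$. Every rule used before $z_t$ precedes $u_t$ in $\sigma$ or precedes $v_t$ in $\tau$, so it is not in $T_t$. ∎

**Proof of Theorem 7.** Program (4) is $\Pi_G$ for $n$ disjoint triangles. Take witnesses for the three given answer sets that respect the order. Their first vertices in triangle $i$ are $a_i$, $b_i$ and $c_i$, respectively. Listing the triangles by the positions of their first vertices gives three permutations of $\{1,\dots,n\}$.

Among any three permutations of $n$ elements, two have a common subsequence of length $s\ge n^{1/3}$ (Beame and Huynh-Ngoc 2008; see Beame et al. 2009, Proposition 6). Apply Lemma 7.6 to the corresponding two witnesses and $s$ triangles. A greedy set contains exactly the first vertex of each triangle, so the $2^s$ merges have distinct greedy sets. ∎

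**Proof of Theorem 8.** Fix an integer $L\ge1$. For a labelling $\ell:\Pi\to\{1,\dots,L\}$, put $r<_\ell r'$ iff $r$ and $r'$ have the same type and $\ell(r')<\ell(r)$.

Each $\Gamma_{X_i}$ is a union of type classes. Listing it by increasing label, followed by the other rules by increasing label, therefore respects $<_\ell$. So every $X_i$ is D-preferred under every $<_\ell$.

We count the pairs $(\ell,Z)$ with $Z\in\mathcal{AS}_{\mathsf B}(\Pi,<_\ell)$. For each such pair, fix a B-witness $\lambda$ for $Z$ that respects $<_\ell$.

For each occurring type $T$, insert markers $(T,1),\dots,(T,L+1)$ into $\lambda$, in this order. Place them so that the rules of type $T$ and label $j$ lie between $(T,j)$ and $(T,j+1)$. This is possible because $\lambda$ respects $<_\ell$. Put all markers $(T,1)$ at the beginning and all markers $(T,L+1)$ at the end, in a fixed order of the types. The sequence $M$ of all markers is determined by the sequence of types of the inner markers. So it has at most $w^{w(L-1)}$ possible values.

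Define new labels by
$$\ell'(r)=\begin{cases}\ell(r)&\text{if }r\in\Gamma_Z,\\ \ell(r)+1&\text{otherwise.}\end{cases}$$
Move each rule $r$ of type $T$ to the marker $(T,\ell'(r))$. Arrange rules at the same marker according to one fixed enumeration of $\Pi$. The resulting enumeration $\lambda'$ depends only on $\ell'$ and $M$.

Each rule of $\Gamma_Z$ moves to a marker before it, and each other rule moves to a marker after it. Hence a rule of $\Gamma_Z$ that precedes a rule outside $\Gamma_Z$ in $\lambda$ still does so in $\lambda'$. Since rules of $\Gamma_Z$ are always B-settled, $\lambda'$ is a B-witness for $Z$.

By Lemma 7.2(4), the pair $(\ell',M)$ determines $Z$. In turn, $Z$ and $\ell'$ determine $\ell$. So the map $(\ell,Z)\mapsto(\ell',M)$ is injective, and
$$\sum_\ell|\mathcal{AS}_{\mathsf B}(\Pi,<_\ell)|\le(L+1)^m\,w^{w(L-1)}.$$
There are $L^m$ labellings, so one of them satisfies
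$$|\mathcal{AS}_{\mathsf B}(\Pi,<_\ell)|\le\exp\bigl(m/L+(L-1)\,w\ln w\bigr).$$
For $L=\lceil\sqrt{m/(w\ln w)}\,\rceil$, each of the two summands is at most $\sqrt{mw\ln w}$. ∎

**Proof of Theorem 9.** Take left classes $U_1,\dots,U_k$ and right classes $V_1,\dots,V_k$, each with $n$ vertices. Join any two left vertices from different classes, and any two right vertices from different classes. Between $U_i$ and $V_j$, place a perfect matching $M_{ij}$. In the resulting graph $G$, each class is a maximal independent set. Let $\Pi=\Pi_G$, and let $\mathcal X$ consist of the $2k$ classes.

Given linear orders on $U_i$ and $V_j$, call a set of edges of $M_{ij}$ *parallel* if their left ends and their right ends order them in the same way. Put
$$s=\Bigl\lfloor(n/6)^{\frac{k-5}{2(k-3)}}\Bigr\rfloor=\Bigl\lfloor(n/6)^{\frac12-\frac1{k-3}}\Bigr\rfloor.$$

*Choice of the matchings.* We claim that the matchings can be chosen with two properties.

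- (a) For every choice of one vertex from each class, fewer than $3k$ matching edges join chosen vertices.
- (b) For every choice of linear orders on the classes and every set of $k^2-3k$ pairs $(i,j)$, one of the corresponding matchings has $s+1$ parallel edges.

Choose the matchings independently and uniformly. We use $\binom{k^2}{3k}\le(ek/3)^{3k}\le k^{3k}$. The probability that (a) fails is at most
$$n^{2k}\,k^{3k}\,n^{-3k}=(k^3/n)^k\le2^{-k}.$$

For fixed orders on two classes, at most $s^{2n}$ matchings lack $s+1$ parallel edges. To see this, label each edge with the largest size of a parallel set in which it comes last. The labels lie in $\{1,\dots,s\}$. Edges with equal labels have oppositely ordered ends, so the labels at the $2n$ vertices determine the matching.

We have $n!\ge(n/e)^n$ and $s^{2(k-3)}\le(n/6)^{k-5}$. The probability that (b) fails is therefore at most
$$(n!)^{2k}\,k^{3k}\left(\frac{s^{2n}}{n!}\right)^{k(k-3)}\le\Bigl(k^3(e/6)^{n(k-5)}\Bigr)^k\le(k^32^{-n})^k\le2^{-k}.$$
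The two probabilities sum to less than one, which proves the claim.

*Counting preferred answer sets.* Suppose that all classes are preferred under $<$. Take enumerations $\sigma_i$ and $\tau_j$ that respect $<$ and have greedy sets $U_i$ and $V_j$. Their first vertices satisfy $x_i\in U_i$ and $y_j\in V_j$. Order $U_i$ by $\sigma_i$ and $V_j$ by $\tau_j$.

By (a) and (b), there is a pair $(i,j)$ such that $x_i$ and $y_j$ are not adjacent and $M_{ij}$ has $s+1$ parallel edges. At least $s-1$ of these edges avoid both $x_i$ and $y_j$. Take $s-1$ such edges as the sets $T_t$ of Lemma 7.6.

In $\sigma_i$, the left end of each of these edges precedes the right end, because it is the only neighbour of the right end in $U_i$. In $\tau_j$, the right end comes first. Lemma 7.6 thus gives merges that begin with $x_i,y_j$ and in which we choose freely which end of each of the $s-1$ edges comes first.

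The greedy set of each such merge contains $x_i$ and $y_j$. It therefore contains no vertex outside $U_i\cup V_j$. The only edges within $U_i\cup V_j$ are those of $M_{ij}$, so the greedy set contains exactly the chosen end of each of the $s-1$ edges. This gives $2^{s-1}$ distinct preferred answer sets, and $s-1\ge(n/6)^{\frac12-\frac1{k-3}}-2$. ∎

## References

Beame, P., Blais, E., and Huynh-Ngoc, D.-T. 2009. Longest common subsequences in sets of permutations. arXiv:0904.1615.

Beame, P. and Huynh-Ngoc, D.-T. 2008. On the value of multiple read/write streams for approximating frequency moments. In *Proc. FOCS 2008*, 499–508.

Brewka, G. and Eiter, T. 1999. Preferred answer sets for extended logic programs. *Artificial Intelligence 109*, 297–356.

Cholewiński, P. and Truszczyński, M. 1999. Extremal problems in logic programming and stable model computation. *Journal of Logic Programming 38*, 219–242.

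Delgrande, J., Schaub, T., and Tompits, H. 2003. A framework for compiling preferences in logic programs. *Theory and Practice of Logic Programming 3*, 129–187.

Dujmović, V. and Wood, D. R. 2004. On linear layouts of graphs. *Discrete Mathematics and Theoretical Computer Science 6*, 339–358.

Governatori, G., Olivieri, F., Scannapieco, S., and Cristani, M. 2012. Revision of defeasible logic preferences. arXiv:1206.5833.

Inoue, K. and Sakama, C. 1999. Abducing priorities to derive intended conclusions. In *Proc. IJCAI 1999*.

Kimelfeld, B., Livshits, E., and Peterfreund, L. 2017. Detecting ambiguity in prioritized database repairing. In *Proc. ICDT 2017*.

Schaub, T. and Wang, K. 2003. A semantic framework for preference handling in answer set programming. *Theory and Practice of Logic Programming 3*, 569–607. arXiv:cs/0301023.

Staworko, S., Chomicki, J., and Marcinkowski, J. 2012. Prioritized repairing and consistent query answering in relational databases. *Annals of Mathematics and Artificial Intelligence 64*, 209–246.

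Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science 3*, 1–22.

Wang, K., Zhou, L., and Lin, F. 2000. Alternating fixpoint theory for logic programs with priority. In *Proc. Computational Logic (CL 2000)*.

Wood, D. R. 2008. Bounded-degree graphs have arbitrarily large queue-number. *Discrete Mathematics and Theoretical Computer Science 10*. arXiv:math/0601293.
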